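# Which Discrete Diffusions Can Estimate Mutual Information? A Dichotomy for Forward Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information (MI) between two token sequences can be estimated from a single discrete diffusion model of their joint law. Info-SEDD does this with an absorbing forward process, whose joint score contains the scores of both marginals. We determine which other forward processes allow it. Fix any rate matrix on a finite state space, applied independently to the tokens of two sequences of length $n$. Then exactly one of two things happens. Either polynomially many samples and exact score evaluations give MI to any constant accuracy, or, for large $n$, every estimator that uses at most $e^{cn}$ of them errs by $cn$ nats on some distribution. The first case holds precisely when the process has a mask state in an algebraic sense. A second dichotomy, with a topological criterion, holds for scores with small relative error. In particular, every process that stays on the data alphabet, including uniform diffusion, is exponentially hard even with exact scores. The bounds are unconditional and worst-case, with constants that depend on the rate matrix.

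## 1 Introduction

Large values of MI are difficult to measure. McAllester and Stratos (2020) showed that a distribution-free lower confidence bound computed from $N$ samples cannot exceed $O(\log N)$. Diffusion-based estimators take a different route and express MI through score functions (Franzese et al., 2024). For discrete data, Foresti, Franzese and Michiardi (2026) introduced Info-SEDD, which builds on the continuous-time Markov chain models of Lou et al. (2024).

Their KL identity is stated for general rate matrices, but applying it to MI takes two scores: that of the joint law and that of the product of the marginals. They obtain the second from the first by choosing an absorbing chain, at the price of one extra state (their Equation 6). Many other forward processes are in use, including uniform, structured and hybrid noise (Austin et al., 2021; von Rütte et al., 2025). The joint score of any such process determines the distribution in principle. One might therefore expect a better estimator to remove the need for masking.

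We show that this is impossible, and we classify all token-wise rate matrices. The lower bound allows exact scores, adaptive queries at arbitrary strings and times, independent samples, and unlimited computation. The positive results reach beyond the absorbing chain. They include a process for which MI is accessible with exact scores but not with exponentially small relative error.

The closest lower bounds for score oracles concern sampling and are polynomial. Xun and Price (2026) prove a $\widetilde\Omega(\sqrt d)$ bound in dimension $d$ for approximate Gaussian scores. Chen and Wang (2026) give a polynomial separation between masked diffusion and uniform or Gaussian diffusion, also with approximate scores. Chen, Cong and Li (2025) prove a linear bound for exact masked denoisers. Gupta et al. (2024) obtain superpolynomial hardness of posterior sampling under a cryptographic assumption. We know of no earlier superpolynomial bound for MI estimation from exact scores, and no earlier classification of forward processes for this task.

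Several of our tools are classical. The upper bound uses interpolation, as in counting reductions (Valiant, 1979). The lower bound uses a birthday argument like that of McAllester and Stratos, multiscale subsampling (Indyk and Woodruff, 2005), the halving argument (Littlestone, 1988), and the analysis of the Gaussian mechanism (Dwork and Roth, 2014).

## 2 Methodology

### 2.1 Preliminaries

Let $\chi=\{1,\dots,q\}$, $q\ge2$, be the data alphabet, and let $Q$ be a rate matrix on a finite set $\Sigma\supseteq\chi$. We delete states that cannot be reached from $\chi$. The *likelihood vector* $k_\sigma(t)\in\mathbb R^q$ of a state $\sigma$ has entries
$$k_\sigma(t)_a=\Pr(\text{state }\sigma\text{ at time }t\mid\text{start at }a).$$
Each entry is either zero for all $t>0$ or positive for all $t>0$. A scalar noise schedule only reparametrizes time.

Let $(X,Y)$ have law $p$ on $\chi^n\times\chi^n$, and write $I=I(X;Y)$. Noising the tokens independently gives
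$$p_t(z)=\sum_{w\in\chi^{2n}}p(w)\prod_{i=1}^{2n}k_{z_i}(t)_{w_i},\qquad z\in\Sigma^{2n}.\tag{1}$$

A *score query* $(z,t)$, with $t>0$ and $p_t(z)>0$, returns $p_t(z')/p_t(z)$ for all $z'$ at Hamming distance one from $z$. An oracle is *$\eta$-accurate* if every entry of every answer is correct within a factor $e^{\pm\eta}$.

An estimator knows $Q$ and $n$, draws independent samples from $p$, and makes adaptive score queries. Its *cost* is the number of samples plus the number of queries. Computation, including exact real arithmetic, is free. Logarithms are natural, and constants may depend on $Q$ unless we say otherwise.

### 2.2 Masks via likelihood vectors

For $\boldsymbol\sigma=(\sigma_0,\dots,\sigma_q)\in\Sigma^{q+1}$, put
$$\gamma_{\boldsymbol\sigma}(t)=\big(k_{\sigma_0}(t),k_{\sigma_1}(t),\dots,k_{\sigma_q}(t)\big),\qquad \omega=(\mathbf 1,e_1,\dots,e_q).$$
The point $\omega$ describes one state that says nothing about the token and $q$ states that each identify a letter.

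**Definition.** The matrix $Q$ has a *limiting mask* if, for some $\boldsymbol\sigma$, the point $\gamma_{\boldsymbol\sigma}(t)$ can be brought arbitrarily close to $\omega$ by choosing $t>0$ and multiplying each of its $q+1$ vectors by a positive scalar.

It has an *algebraic mask* if, for some $\boldsymbol\sigma$, every real polynomial $\Phi(v_0,\dots,v_q)$ that is homogeneous in each vector $v_a$ and vanishes at all $\gamma_{\boldsymbol\sigma}(t)$, $t>0$, also vanishes at $\omega$.

These conditions ask that $\omega$ lie in the Euclidean closure or in the Zariski closure, respectively, of a projective curve. The first implies the second by continuity.

## 3 Our results: two dichotomies

**Theorem 1 (exact scores).** Fix $Q$, and let the oracle be exact.

**(a)** If $Q$ has an algebraic mask, then for every $0<\varepsilon<1$ some estimator of cost $n^{O(1)}/\varepsilon^2$ returns $I$ within $\varepsilon$ with probability at least $2/3$, for every $p$.

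**(b)** Otherwise there is $c>0$ such that, for all large $n$, every estimator of cost at most $e^{cn}$ errs by at least $cn$ with probability at least $0.49$ on some $p$.

**Theorem 2 (inexact scores).** Fix $Q$.

**(a)** If $Q$ has a limiting mask, then for every $0<\varepsilon<1$ some estimator of cost $O(n^3/\varepsilon^2)$ returns $I$ within $\varepsilon$ with probability at least $2/3$, for every $p$ and every $\varepsilon/(8n)$-accurate oracle.

**(b)** Otherwise there is $c>0$ such that, for all large $n$, every estimator of cost at most $e^{cn}$ errs by at least $cn$ with probability at least $0.49$ on some $p$ and some $e^{-cn}$-accurate oracle.

Both lower bounds are optimal up to the value of $c$. Indeed, $I\le n\log q$, and $e^{O(n)}$ samples suffice to learn $p$. The proofs are in Appendices A–D.

**The extra state is necessary.** Foresti et al. enlarge the alphabet by one state. No process can do with fewer, even under their assumption of bounded scores.

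**Corollary 3.** If $\Sigma=\chi$, then Theorem 1(b) applies. If moreover $Q$ is irreducible, the hard distributions can be chosen with all score entries, at all times, between two positive constants independent of $n$.

**Lower confidence bounds.** Without an algebraic mask, exact scores do little to lift the barrier of McAllester and Stratos.

**Corollary 4.** Suppose $Q$ has no algebraic mask, $n$ is large, and $n\le N\le e^{cn}$. Suppose an estimator of cost $N$ with exact scores outputs at most $I$ with probability at least $0.99$, for every $p$. Then on some $p$ with $I\ge cn$, its output is $O(\log N\log n)$ with probability at least $0.98$.

**Idea of the lower bound.** We mix exponentially many product distributions. MI is large if their $X$-factors are independent, and small if these factors are copied from a short list. Telling the cases apart requires inspecting many components.

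The difficulty is that an exact answer depends on every component, and linear combinations of answers can isolate very small terms. We therefore add a background of exponentially small mass with random Gaussian weights. A polynomial that witnesses the absence of a mask shows that the background's fluctuations dominate the contribution of almost every component. The halving argument extends this to the whole linear span of the queries.

## 4 Examples

**Absorbing and hybrid noise.** Suppose every letter jumps to an absorbing state $\emptyset$ at rate one, and letters may also be substituted for one another at arbitrary rates. Then $k_\emptyset(t)\propto\mathbf 1$, and $k_a(t)\to e_a$ as $t\to0$. This is a limiting mask.

**Letter-dependent masking.** Suppose letter $a$ is masked at rate $r_a>0$, in the spirit of Shi et al. (2024). With unequal rates the mask carries information, so Equation 6 of Foresti et al. fails in general. However, $k_a(t)\propto e_a$ and $k_\emptyset(t)\to\mathbf 1$ as $t\to\infty$. Theorem 2(a) still applies.

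**Slightly informative masks.** Take $q=2$ and two absorbing states. Letter 1 enters them at rates $\frac12+\kappa$ and $\frac12-\kappa$, and letter 2 at the reversed rates, where $0<\kappa<\frac12$. Every likelihood vector has a constant direction different from $\mathbf 1$. There is no algebraic mask, however small $\kappa$ is.

**The two dichotomies differ.** Take $\Sigma=\{1,2,\emptyset,\dagger\}$ and $q=2$. Letter 1 jumps to $\emptyset$ at rate $1$. Letter 2 jumps to $\emptyset$ at rate $1/2$ and to $\dagger$ at rate $3/2$. Both new states are absorbing. With $u=e^{-t}\in(0,1)$,
$$k_1\propto e_1,\qquad k_2\propto k_\dagger\propto e_2,\qquad k_\emptyset\propto\big(1,\tfrac{1+u}{4}\big).$$
There is no limiting mask. But a polynomial in $u$ that vanishes on $(0,1)$ also vanishes at $u=3$, so there is an algebraic mask. MI thus has polynomial cost with exact scores and exponential cost with relative error $e^{-cn}$.

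**Uniform noise.** Here the order of the optimal error does not grow with the alphabet.

**Proposition 5.** For uniform noise on $q$ letters with exact scores, an estimator of cost $O(n\log^2q)$ has error at most $3n$ with probability at least $2/3$. For even $q$, Theorem 1(b) holds with $c$ independent of $q$. All constants here are absolute.

## 5 Conclusion

Among token-wise Markov chains on a fixed finite state space, a joint score gives efficient access to MI exactly when the chain has a mask, in the algebraic sense for exact scores and in the limiting sense for inexact ones. The design choice behind Info-SEDD can therefore be relaxed but not removed. The results are worst-case and asymptotic, and we have not optimized $c$. They do not cover Gaussian noise or models trained with separate noise levels for $X$ and $Y$.

## A Proofs of the upper bounds

Fix $\boldsymbol\sigma$ as in the relevant definition, and write $\gamma=\gamma_{\boldsymbol\sigma}$. The states $\sigma_0,\dots,\sigma_q$ are distinct. Otherwise some $2\times2$ minor of two of the vectors would vanish on the curve but not at $\omega$.

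For a sample $(x,y)$, let $\sigma_x=(\sigma_{x_1},\dots,\sigma_{x_n})$ and define
$$z^{XY}=(\sigma_x,\sigma_y),\quad z^X=(\sigma_x,\sigma_0^n),\quad z^Y=(\sigma_0^n,\sigma_y),\quad z^0=\sigma_0^{2n}.$$
For each of these strings, replace $k_{\sigma_a}(t)$ by $v_a$ in (1). This gives a polynomial $G_z$, homogeneous in each $v_a$, with $G_z(\gamma(t))=p_t(z)$. At $\omega$ the four polynomials equal $p(x,y)$, $p_X(x)$, $p_Y(y)$ and $1$.

The linear forms $(v_0)_a$ and $(v_a)_a$ are nonzero at $\omega$. They are therefore not identically zero on the curve, and so are positive on it. Hence every string obtained from $z^{XY}$ by changing some coordinates to $\sigma_0$ has positive probability. Ratios of such probabilities can be computed from scores, one coordinate at a time.

The variable $\log\frac{p(x,y)}{p_X(x)p_Y(y)}$ has mean $I$ and second moment $O(n^2)$. Its average over $J=O(n^2/\varepsilon^2)$ samples is within $\varepsilon/2$ of $I$ with probability at least $0.9$. It remains to evaluate it.

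### A.1 Proof of Theorem 1(a)

Fix $z\in\{z^{XY},z^X,z^Y\}$. The polynomials with the multidegree of $G_zG_{z^0}$ form a space of dimension at most $(4n+1)^{q(q+1)}$. Choose a set $\mathcal T$ of at most that many times, such that any of these polynomials vanishing on $\gamma(\mathcal T)$ vanishes on the whole curve.

For $t\in\mathcal T$, compute $r(t)=p_t(z)/p_t(z^0)$ with at most $2n$ queries. Solve the linear system
$$A(\gamma(t))=r(t)A_0(\gamma(t))\quad(t\in\mathcal T),\qquad A_0(\omega)=1$$
for polynomials $A,A_0$ with the multidegrees of $G_z,G_{z^0}$. The pair $(G_z,G_{z^0})$ is a solution. For any solution, $AG_{z^0}-A_0G_z$ vanishes on $\gamma(\mathcal T)$, hence on the curve, hence at $\omega$. Thus $A(\omega)=G_z(\omega)$, and we obtain the three probabilities exactly. ∎

### A.2 Proof of Theorem 2(a)

The ratio
$$\frac{p_t(z^{XY})\,p_t(z^0)}{p_t(z^X)\,p_t(z^Y)}$$
is unchanged by rescaling the likelihood vectors. If the rescaled $\gamma(t)$ is entrywise within $\kappa$ of $\omega$, each $G_z$ is within $(1+\kappa)^{2n}-1$ of its value at $\omega$, for every $p$.

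With probability at least $0.9$, all $J$ samples satisfy $p(x,y)\ge q^{-2n}/(10J)$. We can therefore choose $t$, depending only on $Q,n,\varepsilon$, so that the logarithm of the ratio is within $\varepsilon/4$ of $\log\frac{p(x,y)}{p_X(x)p_Y(y)}$ for all these samples. The ratio is a product of $2n$ score entries or their inverses. Oracle error adds at most $\varepsilon/4$. ∎

## B The hard distributions

Both lower bounds use the following construction. We may assume that $n$ is a multiple of any fixed integer, because padding with independent uniform tokens preserves $I$ and multiplies $p_t$ by a known factor.

### B.1 Two priors

We will choose an integer $M=e^{\Theta(n)}$, a set $\mathcal X\subseteq\chi^n$ with $|\mathcal X|\ge M$, and distributions $\nu_1,\dots,\nu_M$ on $\chi^n$. They will be such that a uniform index $j$ can be recovered from a sample of $\nu_j$ with error probability $o(1)$.

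Fix $T=\lfloor|\mathcal X|/M\rfloor$ disjoint cells of size $M$ in $\mathcal X$, and let $\bar P$ be uniform on their union. A *random thinning* $P$ is the uniform distribution on $T$ points, one chosen independently and uniformly from each cell. Then $\mathbb EP=\bar P$, and $P\le 1/T\le2M/|\mathcal X|$ pointwise. For any function $f$, Hoeffding's inequality gives
$$\Pr\Big(|\langle f,P-\bar P\rangle|>\frac{2M^{3/2}}{|\mathcal X|}\|f\|_{\ell^2(\mathcal X)}\Big)\le2e^{-M/2}.\tag{2}$$

Under the *high prior*, $P_1,\dots,P_M$ are independent random thinnings. Under the *low prior*, we draw $R\le M^{1/4}$ independent thinnings, and each $P_j$ copies one of them, chosen independently and uniformly. If $B\subseteq[M]$ and $n|B|^2\le R$, the indices in $B$ make distinct choices with probability at least $1-1/n$. Hence, as measures,
$$\operatorname{Law}_{\rm low}(P_j:j\in B)\ \ge\ (1-1/n)\operatorname{Law}_{\rm high}(P_j:j\in B).\tag{3}$$

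The data distribution is
$$p\propto p^*+\beta,\qquad p^*=\frac1M\sum_{j=1}^MP_j\otimes\nu_j,$$
where the *background* $\beta$ has full support and mass at most $2/M$.

**Lemma 6.** Under the low prior, $I\le\log R+o(1)$. Under the high prior, $I\ge(1-o(1))\log M$ with probability at least $1-2/n$.

*Proof.* The laws $p$ and $p^*$ are within $2/M$ in total variation, so their mutual informations differ by $o(1)$. We work with $p^*$ and write $J$ for the component index.

Under the low prior, $X$ and $Y$ are independent given which of the $R$ thinnings $P_J$ copies. This gives the first claim.

For the high prior, write $X$ as a cell together with a position in that cell. The cell is independent of $J$, and the position is a function of the cell and $J$. So $I(X;J)$ is the entropy of the position given the cell. The collision probability of the position, averaged over cells, has expectation at most $2/M$. It is thus at most $n/M$ with probability at least $1-2/n$, and then $I(X;J)\ge\log(M/n)$ by Jensen's inequality. Finally, $I(X;Y)\ge I(X;J)-H(J\mid Y)$, and Fano's inequality gives $H(J\mid Y)=o(\log M)$. ∎

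### B.2 Reduction to testing

A score query can be answered by evaluating the unnormalized quantity $(p^*+\beta)_t(z)$ at $O(n)$ strings. We therefore consider tests that use $N$ samples and exactly $N$ such *evaluations*, where $n\le N\le e^{2cn}$. For sufficiently small $c$, we will choose $R\ge N^2$ and prove that every such test satisfies
$$\Pr\nolimits_{\rm low}(\text{accept})\ge\Pr\nolimits_{\rm high}(\text{accept})-o(1).\tag{4}$$
This suffices. Apply (4) to the test that accepts when the estimate exceeds $\frac12\log M$. By Lemma 6, under one of the two priors the estimator errs by at least $\frac15\log M$ with probability at least $1/2-o(1)$.

Replacing samples of $p$ by samples of $p^*$ changes probabilities by at most $2N/M=o(1)$. A sample of $p^*$ can be generated from a uniform index $j$ and the thinning $P_j$. We fix the test's coins and these $N$ indices, call the set of indices $B_0$, and reveal $(P_j)_{j\in B_0}$ to the test.

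For a sequence $\mathbf z$ of $N$ strings, let $E_{\mathbf z}$ be the event that the test evaluates at these strings, in this order and at any times, and then accepts. These events partition the event of acceptance.

## C Proof of Theorem 1(b)

Assume that $Q$ has no algebraic mask.

### C.1 A local identity

For each $\boldsymbol\sigma\in\Sigma^{q+1}$, choose a multihomogeneous polynomial $\Phi_{\boldsymbol\sigma}$ that vanishes on $\gamma_{\boldsymbol\sigma}$ and has $\Phi_{\boldsymbol\sigma}(\omega)=1$. After multiplying by powers of $(v_0)_1$ and $(v_a)_a$, we may assume that all these polynomials have the same degree $d\ge1$ in every vector. Expand
$$\Phi_{\boldsymbol\sigma}=\sum_{u\in\chi^{q\times d}}\ \sum_{y\in\chi^d}\phi_{\boldsymbol\sigma}(u,y)\prod_{a=1}^q\prod_{i=1}^d(v_a)_{u_{a,i}}\prod_{i=1}^d(v_0)_{y_i}.$$
Let $u^\circ$ be the array whose row $a$ is filled with the letter $a$. Then $\sum_y\phi_{\boldsymbol\sigma}(u^\circ,y)=1$.

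Let $\mu_0$ be uniform on $\chi^d$. Fix $\theta\in(0,1)$ so small that
$$\mu_{\boldsymbol\sigma}=\frac{\mu_0-\theta\,\phi_{\boldsymbol\sigma}(u^\circ,\cdot)}{1-\theta}$$
is a probability distribution for every $\boldsymbol\sigma$. Then
$$\delta_{u^\circ}\otimes\mu_0\ \equiv\ (1-\theta)\,\delta_{u^\circ}\otimes\mu_{\boldsymbol\sigma}-\theta\sum_{u\ne u^\circ}\sum_y\phi_{\boldsymbol\sigma}(u,y)\,\delta_u\otimes\delta_y.\tag{5}$$
Here $\equiv$ means that, after noising for any time $t$, both sides give the same mass to the string that reads $\sigma_a$ on row $a$ and $\sigma_0$ on the last $d$ positions. Indeed, the two sides differ by $\theta\phi_{\boldsymbol\sigma}$, whose noised mass at that string is $\theta\,\Phi_{\boldsymbol\sigma}(\gamma_{\boldsymbol\sigma}(t))=0$.

### C.2 Analysis of one block

A *group* consists of $h=d|\Sigma|$ tokens of $Y$. A *label* is a distribution on $\chi^h$ that equals $\mu_0$, some $\mu_{\boldsymbol\sigma}$, or a point mass on some $d$ positions, and is independently uniform on the others. Let $\mathcal A$ be the finite set of labels. It contains the uniform distribution and has at least two elements.

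A *block* consists of $bh$ tokens of $X$ and $b$ groups, where $b$ is a large multiple of $q$. In this subsection, implicit constants do not depend on $b$. Put $\Omega=\chi^{bh}\times\mathcal A^b$.

A block string has the form $z=(z^X,\zeta_1,\dots,\zeta_b)$, with $z^X\in\Sigma^{bh}$ and $\zeta_l\in\Sigma^h$. For $(x,s)\in\Omega$, let $F_{z,t}(x,s)$ be the probability of $z$ at time $t$ when the $X$-part starts at $x$ and the groups start independently from the labels $s_1,\dots,s_b$. Define
$$W_z=\operatorname{span}\{F_{z,t}:t>0\}\subseteq\mathbb R^\Omega.$$

Given $z$, let $O(x)$ be the orbit of $x$ under the permutations of positions that preserve $z^X$. Let $O'(s)$ be the orbit of $s$ under the permutations of groups that preserve $(\zeta_l)_l$, and put $\tau(s)=|O'(s)|/|\mathcal A|^b$. There are $b^{O(1)}$ orbits of each kind. Every $F\in W_z$ is constant on each set $O(x)\times O'(s)$.

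**Lemma 7.** There is a strictly positive probability vector $\pi$ on $\Omega$ such that, for every $z$ and every set $S=O(x)\times O'(s)$,
$$\max_{w\in S}\pi(w)\ge b^{-O(1)}|S|/|\Omega|.$$

*Proof.* There are $e^{O(b)}$ such sets. For each $0\le i\le\lceil\log_2|\Omega|\rceil=O(b)$, a union bound shows that some set of $O(b2^i)$ points meets all those of density at least $2^{-i}$. Average the uniform distributions on these $O(b)$ sets and on $\Omega$. ∎

Equip $\mathbb R^\Omega$ with the inner product $\langle F,F'\rangle_\pi=\sum_w\pi(w)^2F(w)F'(w)$. By Lemma 7, every $F\in W_z$ with $\|F\|_\pi\le1$ satisfies
$$q^{-bh}|F(x,s)|\le\frac{b^{O(1)}}{|O(x)|\,\tau(s)}\qquad\text{for all }(x,s)\in\Omega.\tag{6}$$

Let $\mathcal X_0\subseteq\chi^{bh}$ consist of the words in which all letters occur equally often, so that $|\mathcal X_0|\ge b^{-O(1)}q^{bh}$. For a subspace $W$ with orthonormal basis $\mathcal B$, define
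$$\Lambda(W,s)=\frac1{|\mathcal X_0|^2}\sum_{x\in\mathcal X_0}\sum_{F\in\mathcal B}F(x,s)^2=\frac1{|\mathcal X_0|^2}\sum_{x\in\mathcal X_0}\ \sup_{F\in W,\ \|F\|_\pi\le1}F(x,s)^2.$$
This measures how visible a component with labels $s$ is against the background.

**Lemma 8.** For uniform $s\in\mathcal A^b$, we have $\max_z\mathbb E\,\Lambda(W_z,s)^{1/4}\to0$ as $b\to\infty$.

*Proof.* For $x\in\mathcal X_0$ and $F\in W_z$ with $\|F\|_\pi\le1$, put
$$A=q^{-bh}\sqrt{|O(x)|}\,|F(x,s)|.$$
Summing over orbits gives $\Lambda(W_z,s)\le b^{O(1)}\sup_{x,F}A^2$. By (6),
$$A\le b^{O(1)}|O(x)|^{-1/2}\,\tau(s)^{-1}.\tag{7}$$
Let $\tau_0=e^{-\log^2b}$. By (7), the orbits with $\tau(s)<\tau_0$ contribute at most $b^{O(1)}\tau_0^{1/2}=o(1)$ to the expectation.

Now let $\tau(s)\ge\tau_0$ and $r=\lfloor b^{1/3}\rfloor$. It suffices to prove
$$A\le b^{O(1)}\tau_0^{-1}e^{-\theta r/8}.\tag{8}$$
If $|O(x)|\ge e^{\theta r/4}$, this follows from (7). Assume that $|O(x)|<e^{\theta r/4}$.

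*Choosing where to apply (5).* For each letter $a$, some state $\sigma_a$ appears in $z^X$ at $bd/q$ or more of the positions where $x$ reads $a$. We can therefore choose $b/q$ disjoint *sites*. Each site is a $q\times d$ array of positions on which $x$ reads $u^\circ$ and $z^X$ reads $\sigma_a$ along row $a$.

Let $\zeta$ be the most frequent of $\zeta_1,\dots,\zeta_b$. It occurs $b'=\Omega(b)$ times, and some state $\sigma_0$ occupies at least $d$ of its positions. Among these $b'$ groups, each label occurs $b'/|\mathcal A|\pm b^{2/3}$ times in $s$. Otherwise Hoeffding's inequality would give $\tau(s)\le2e^{-2b^{1/3}}<\tau_0$.

*Applying (5).* Pair $r$ sites with $r$ of these groups that carry the uniform label, and apply (5) to every pair. This gives
$$F(x,s)=\sum c(x',s')F(x',s')$$
for $F=F_{z,t}$, with coefficients independent of $t$. The identity therefore holds for all $F\in W_z$. The terms in which $x'$ differs from $x$ on exactly $j$ sites have total absolute coefficient at most $\binom rj(1-\theta)^{r-j}C^j$, where $C=O(1)$.

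Permuting the $b/q$ sites preserves $z^X$, so for these terms
$$|O(x')|\ge\binom{b/q}{j}\ge\Big(\frac b{qr}\Big)^j.$$
Changing the label of one group multiplies $\tau$ by a ratio of two label counts, which is $1\pm O(b^{-1/3})$. At most $r$ labels change, so $\tau(s')=\Omega(\tau_0)$. Applying (6) to every term gives
$$q^{-bh}|F(x,s)|\le b^{O(1)}\tau_0^{-1}\Big(1-\theta+\frac{Cqr}b\Big)^r\le b^{O(1)}\tau_0^{-1}e^{-\theta r/2}.$$
Multiplying by $\sqrt{|O(x)|}<e^{\theta r/8}$ proves (8). ∎

Let $\varrho<1$ be the expected Bhattacharyya coefficient $\sum_y\sqrt{\mu(y)\mu'(y)}$ of two independent uniform labels $\mu,\mu'$. Fix $b$ so that $\varrho^b\le e^{-1}$ and the maximum in Lemma 8 is at most $e^{-2}$. From now on $b$ is a constant.

### C.3 The span of many queries

Let $n=mbh$, and divide the tokens into $m$ blocks. Write $z^1,\dots,z^m$ for the blocks of a string $z$, and let $K=|\Sigma|^{2bh}$ be the number of block strings.

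A *product space* is a subspace $U_1\otimes\dots\otimes U_m$ of $\mathbb R^{\Omega^m}$ in which each factor is some $W_z$ or its orthogonal complement. We call the complemented factors *defects*. There are at most $(2K)^m$ product spaces.

**Lemma 9.** Let $Z$ be a nonempty set of at most $N$ strings. Then $V(Z)=\sum_{z\in Z}W_{z^1}\otimes\dots\otimes W_{z^m}$ is contained in a sum of at most
$$D=\sum_{i\le K\log N}\binom mi$$
pairwise orthogonal product spaces, each with at most $K\log N$ defects.

*Proof.* Let $z^*$ be the most frequent first block in $Z$. Let $Z'$ contain the suffixes of all strings in $Z$, and $Z''$ the suffixes of those that do not begin with $z^*$. Then
$$V(Z)\subseteq\big(W_{z^*}\otimes V(Z')\big)\oplus\big(W_{z^*}^\perp\otimes V(Z'')\big),$$
with $|Z'|\le|Z|$ and $|Z''|\le(1-1/K)|Z|$. Recurse, discarding branches whose set is empty.

Each defect shrinks the set by a factor of at most $e^{-1/K}$, so a surviving branch has at most $K\log N$ defects. A branch is determined by the positions of its defects. Two branches have orthogonal factors at the first position where they split. ∎

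### C.4 Choosing the components and the background

Take $\mathcal X=\mathcal X_0^m$ and $M=\lfloor e^{m/5}\rfloor$. Define $\Lambda$ on $\Omega^m$ using $\mathcal X$ and $\pi^{\otimes m}$. It is multiplicative over tensor factors, and each defect contributes a bounded factor. Hence there is $\kappa>0$ such that every product space $U$ with at most $\kappa m$ defects satisfies
$$\mathbb E\,\Lambda(U,s)^{1/4}\le e^{-m}$$
for uniform $s\in\mathcal A^{bm}$.

Draw $s^1,\dots,s^M$ independently and uniformly from $\mathcal A^{bm}$. Let $\nu_j$ be the product of the labels in $s^j$. Call $j$ *heavy* for $U$ if $\Lambda(U,s^j)>e^{-2m}$. For $U$ as above, this has probability at most $e^{-m/2}$ by Markov's inequality.

The probability that some such $U$ has $L$ or more heavy indices is at most $(2K)^m(Me^{-m/2})^L$. This is $o(1)$ for a suitable constant $L$. By the Bhattacharyya bound, maximum-likelihood recovery of $j$ from $\nu_j$ has expected error at most $M\varrho^{bm}=o(1)$. Fix $s^1,\dots,s^M$ so that each such $U$ has fewer than $L$ heavy indices and the recovery error is $o(1)$.

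Choose $c$ so small that, for $N\le e^{2cn}$ and large $n$,
$$K\log N\le\kappa m,\qquad R:=n(N+LD)^2\le M^{1/4}.$$
Since $D\le(m+1)^{K\log N}$, we also have $\log R=O(\log N\log n)$.

Let $(\xi_w)_{w\in\Omega^m}$ be standard Gaussians, independent of one another and of the thinnings. On $\Omega^m$, set
$$\tilde p(w)=\frac1M\sum_j(P_j\otimes\delta_{s^j})(w)+\frac1M\,\pi^{\otimes m}(w)\Big(1+\frac{\xi_w}n\Big).$$
Drawing $Y$ from the labels maps $\tilde p$ to a measure $p^*+\beta$ on $\chi^{2n}$. This defines $\beta$.

With probability $1-o(1)$, all $|\xi_w|\le n/2$, and then $\beta$ has full support and mass at most $2/M$. The actual priors are conditioned on this event. We analyze the unconditioned ones, which changes probabilities by $o(1)$, and let the test behave arbitrarily on answers that no distribution could produce.

An evaluation at $(z,t)$ returns $\tilde p(F)=\sum_w\tilde p(w)F(w)$ for
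$$F=F_{z^1,t}\otimes\dots\otimes F_{z^m,t}\in W_{z^1}\otimes\dots\otimes W_{z^m}.$$

### C.5 Indistinguishability

Fix a sequence $\mathbf z$ of $N$ strings. Let $V$ be the sum of the product spaces given by Lemma 9. Let $B$ consist of $B_0$ and all indices that are heavy for one of these spaces. Then $n|B|^2\le R$. The event $E_{\mathbf z}$ is determined by $(P_j)_{j\in B_0}$ and the restriction of $\tilde p$ to $V$.

Combine orthonormal bases of the product spaces into a basis of $V$. For each basis vector $F$, write
$$nM\,\tilde p(F)=a_F+\Delta_F+G_F,$$
where
$$\Delta_F=n\sum_{j\notin B}\langle F(\cdot,s^j),P_j-\bar P\rangle,\qquad G_F=\sum_w\pi^{\otimes m}(w)\,\xi_wF(w).$$
The remainder $a_F$ depends only on $(P_j)_{j\in B}$. By the choice of inner product, $G=(G_F)_F$ is a standard Gaussian vector, independent of the thinnings.

Under either prior, each $P_j$ is a random thinning. Apply (2) to every $j$ and every basis vector $F$. Except with probability $2M|\Omega|^me^{-M/2}$, Cauchy–Schwarz gives
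$$\|\Delta\|^2\le4n^2M^4\sum_U\sum_{j\notin B}\Lambda(U,s^j)\le4n^2M^5De^{-2m}\le M^{-2}.$$
Here $U$ ranges over the product spaces that make up $V$, and we used $D\le M$ and $e^{-2m}\le M^{-10}$.

If $\|\Delta\|\le1/M$, then every Borel set $S$ satisfies
$$\Pr(G+\Delta\in S)\le e^{2/\sqrt M}\Pr(G\in S)+e^{-M/2}.\tag{9}$$
Indeed, the density ratio at $G+\Delta$ is $\exp(\langle G,\Delta\rangle+\|\Delta\|^2/2)$, and $\langle G,\Delta\rangle$ exceeds $M^{-1/2}$ with probability at most $e^{-M/2}$. The same inequality holds with $G$ and $G+\Delta$ exchanged.

Let $\alpha$ be the probability, over $G$, of $E_{\mathbf z}$ when $\Delta$ is replaced by zero. It is a function of $(P_j)_{j\in B}$. By (9),
$$\Pr\nolimits_{\rm high}(E_{\mathbf z})\le e^{2/\sqrt M}\,\mathbb E_{\rm high}\alpha+e^{-M/3},\qquad \mathbb E_{\rm low}\alpha\le e^{2/\sqrt M}\Pr\nolimits_{\rm low}(E_{\mathbf z})+e^{-M/3}.$$
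By (3), $\mathbb E_{\rm low}\alpha\ge(1-1/n)\,\mathbb E_{\rm high}\alpha$. Therefore
$$\Pr\nolimits_{\rm low}(E_{\mathbf z})\ge(1-2/n)\Pr\nolimits_{\rm high}(E_{\mathbf z})-2e^{-M/3}.$$
Sum over the $|\Sigma|^{2nN}$ sequences $\mathbf z$. Since $nN=o(M)$, this proves (4) and Theorem 1(b). ∎

## D Proof of Theorem 2(b)

Assume that $Q$ has no limiting mask. Let $\hat k_\sigma(t)$ be $k_\sigma(t)$ normalized to sum to one. There is $\lambda>0$ such that, at every time $t$, at least one of the following holds:

1. $\frac1q\sum_a\sqrt{q\,\hat k_\sigma(t)_a}\le1-\lambda$ for every state $\sigma$.
2. Some letter $a$ has $\hat k_\sigma(t)_a\le1-\lambda$ for every state $\sigma$.

Otherwise, take times at which both fail with $\lambda\to0$. Passing to a subsequence on which the offending states are constant gives a limiting mask.

**Construction.** Let $\mathcal X$ consist of the words in which every letter occurs at least $n/(2q)$ times, so that $|\mathcal X|\ge q^n/2$. Fix a small $\kappa>0$, and let $M=\lfloor e^{\kappa^2n}\rfloor$. Let $\beta$ be the uniform measure of mass $1/M$.

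Write a string as $z=(z',z'')$ with $z',z''\in\Sigma^n$. Call $y\in\chi^n$ *atypical* for $z$ if, for some $\sigma$ and $a$,
$$\Big|\#\{i:z''_i=\sigma,\ y_i=a\}-\tfrac1q\#\{i:z''_i=\sigma\}\Big|>\kappa n.$$
A uniform $y$ is atypical with probability $O(e^{-2\kappa^2n})$. By a union bound, there are a constant $L$ and distinct words $y^1,\dots,y^M$ such that at most $L$ of them are atypical for any one string. Put $\nu_j=\delta_{y^j}$.

Define the probability vectors $f(x)=\prod_i\hat k_{z'_i}(t)_{x_i}$ and $g(y)=\prod_i\hat k_{z''_i}(t)_{y_i}$. Up to a known factor, the evaluation at $(z,t)$ equals
$$1+\sum_jq^ng(y^j)\cdot q^n\langle f,P_j\rangle.\tag{10}$$

**Typical components barely matter.** Let $y$ be typical for $z$. The inequality $\log v\le2(\sqrt v-1)$ gives $q^ng(y)\le e^{C\kappa n}$ at every time, where $C$ depends only on $Q$. In case 1 it gives $q^ng(y)\le e^{C\kappa n-2\lambda n}$. Also, $|q^n\langle f,P_j-\bar P\rangle|\le4M$ always.

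In case 2, $f\le e^{-\lambda n/(2q)}$ on $\mathcal X$. The function $f$ is constant on each of the $n^{O(1)}$ orbits $O\subseteq\mathcal X$ of the permutations preserving $z'$. Its value $f_O$ there satisfies $f_O|O|\le1$, so $f_O\sqrt{|O|}\le e^{-\lambda n/(4q)}$. With probability $1-o(1)$, the bound in (2) holds simultaneously for all $P_j$ and the indicators of all orbits of all strings. On this event,
$$|q^n\langle f,P_j-\bar P\rangle|\le n^{O(1)}M^{3/2}e^{-\lambda n/(4q)}.$$

Now replace $P_j$ by $\bar P$ in (10) for every $j$ with $y^j$ typical. If $\kappa$ is small enough, in either case this changes (10) by at most $1/M$, uniformly in $z$ and $t$. Both the original and the modified value are at least one. Ratios of modified evaluations therefore form a $2/M$-accurate oracle. We condition the priors on the event above, which changes probabilities by $o(1)$.

**Indistinguishability.** With modified evaluations, $E_{\mathbf z}$ depends only on the $P_j$ for which $j\in B_0$ or $y^j$ is atypical for a string of $\mathbf z$. There are at most $(L+1)N$ such indices. Take $R=n(L+1)^2N^2$. For small $c$, we have $R\le M^{1/4}$ and $2/M\le e^{-cn}$. By (3),
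$$\Pr\nolimits_{\rm low}(E_{\mathbf z})\ge(1-1/n)\Pr\nolimits_{\rm high}(E_{\mathbf z}).$$
Summing over $\mathbf z$ proves (4) and Theorem 2(b). ∎

## E Proofs of the remaining statements

**Corollary 3.** An algebraic mask needs $q+1$ distinct states, as noted in Appendix A. This proves the first claim.

If $Q$ is irreducible, replace each hard distribution $p$ by $p_{t_0}$ for a small constant $t_0>0$. Samples and scores of $p_{t_0}$ can be simulated from those of $p$. Moreover,
$$0\le I(X;Y)-I(X_{t_0};Y_{t_0})\le H(X\mid X_{t_0})+H(Y\mid Y_{t_0})\le cn/2,$$
by Fano's inequality applied to each token. So the lower bound holds with $c/2$ in place of $c$. For $t\ge t_0$, every entry of $e^{tQ}$ is at least the smallest entry $\vartheta>0$ of $e^{t_0Q}$. All score entries therefore lie in $[\vartheta,1/\vartheta]$. ∎

**Corollary 4.** Use the priors of Appendix C, for which $\log R=O(\log N\log n)$. Accept when the output exceeds $\log R+1$. By Lemma 6, the low prior is accepted with probability at most $0.01$. By (4), the high prior is accepted with probability at most $0.01+o(1)$. Lemma 6 and averaging over the high prior give the required $p$. ∎

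**Proposition 5.** Choose $t$ so that each token has been resampled uniformly with probability $1/2$. Draw $(x,y)\sim p$ and independent uniform words $x',y'$. Each of the four variables
$$\frac{p_t(x,y)}{p(x,y)},\qquad q^{2n}p_t(x',y'),\qquad\frac{q^np_t(x,y')}{p_X(x)},\qquad\frac{q^np_t(x',y)}{p_Y(y)}$$
is at least $4^{-n}$ and has expectation at most one. Its logarithm therefore has mean in $[-n\log4,0]$ and second moment $O(n^2)$. It follows that
$$\log\frac{p_t(x,y)\,p_t(x',y')}{p_t(x,y')\,p_t(x',y)}$$
has mean within $2n\log4<2.8n$ of $I$, and variance $O(n^2\log^2q)$. It can be computed with $2n$ score queries. Averaging $O(\log^2q)$ copies proves the upper bound.

For even $q$, split the alphabet into two halves. Lift a binary distribution by replacing each bit with an independent uniform letter from the corresponding half. This preserves $I$. Under uniform noise, the lifted $p_t$ is the binary $p_t$, evaluated at the string of halves, times $(2/q)^{2n}$. The binary lower bound thus transfers with the same constant. ∎
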